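# BERNSTEIN–VON MISES THEOREMS FOR GAMMA PROCESS INTENSITY MODELS WITH BOUNDED EXPOSURE ON ARBITRARY SPACES

Claude

*Autonomous unpublished manuscript*

SUMMARY. James (2003) expressed the posterior of the Euclidean parameter in a weighted gamma mixture intensity model, on any Polish space, as a sum over partitions of the data. The large sample behaviour of this posterior is determined here on spaces of the same generality. The data are drawn from the hierarchical model, the at-risk functions are non-random, and a latent jump of unit size produces a bounded expected number of events. No stationarity, mixing or decay of the kernel is assumed. Additive statistics of the latent partition that satisfy a Lyapunov condition are shown to be conditionally normal, with an error bound that involves neither the spaces nor the form of the kernel. For smooth parametrizations this gives local asymptotic normality of the exact likelihood. Under an identifiability condition it gives a Bernstein–von Mises theorem and efficiency of maximum likelihood. The applications are recurrent event regression with frailties shared along an arbitrary network, and the Poisson/gamma field of Wolpert and Ickstadt on windows of arbitrary shape. Counterexamples show that local asymptotic normality can fail when the exposure grows like $(\log n)^4$, and that it can fail for other Poisson cluster processes even when every cluster has two points.

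*AMS* (2020) *subject classifications.* Primary 62F15, 62F12; secondary 60G55, 62M30.

*Key words and phrases.* Bernstein–von Mises theorem, correlated frailty, local asymptotic normality, multiplicative intensity models, random partitions, weighted gamma processes.

## 1. Introduction

Let $\mathcal V$ and $\mathcal S$ be Polish spaces and let $\tau$ be a σ-finite measure on $\mathcal S$. Let $\mu$ be a weighted gamma measure on $\mathcal V$ with σ-finite shape $\alpha_\theta$ and weight $\beta_\theta$. Given $\mu$, one observes a Poisson process $X=\sum_i\delta_{T_i}$ on $\mathcal S$ with $\tau$-intensity

$$\lambda(t|\mu,\theta)=Y(t)\int_{\mathcal V}k(t,v,\theta)\,\mu(dv).\tag{1}$$

Here $Y$ is a known at-risk function. Several subjects or filters driven by one $\mu$ are included by making their label a coordinate of $t$. Put

$$\kappa_\theta(t,v)=Y(t)k(t,v,\theta)\beta_\theta(v),\qquad b_\theta(v)=\int_{\mathcal S}\kappa_\theta(t,v)\,\tau(dt).$$

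The function $b_\theta$ will be called the *exposure*. It is the expected number of events caused by a unit jump of the underlying gamma process at $v$.

Extending Lo and Weng (1989), James (2003, Theorems 3 and 4) showed that the posterior of $\theta$ is proportional to $L(\theta)\pi(d\theta)$, where

$$L(\theta)=e^{-\int\log(1+b_\theta)\,d\alpha_\theta}\sum_{\mathbf p}\prod_{C\in\mathbf p}(|C|-1)!\int_{\mathcal V}\prod_{i\in C}\frac{\kappa_\theta(T_i,v)}{1+b_\theta(v)}\,\alpha_\theta(dv)\tag{2}$$

and $\mathbf p$ runs over the partitions of the events. Posteriors of this type are used in spatial statistics and event history analysis; see Wolpert and Ickstadt (1998), Best, Ickstadt and Wolpert (2000) and Ishwaran and James (2004). The formula does not say whether the resulting inference for $\theta$ is correct. It is not evident that (2) is approximately Gaussian, that its credible sets are confidence sets, or that it makes efficient use of the data. Every event may interact with every other through the sum over $\mathbf p$.

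Existing theory largely avoids such sums. For shot-noise Cox processes (Brix (1999), Møller (2003)), asymptotic normality is available for estimating functions built from low order moments, under spatial mixing conditions. See Waagepetersen and Guan (2009), Guan, Jalilian and Waagepetersen (2015) and the review of Møller and Waagepetersen (2017).

Results on exact likelihoods in latent variable models use additional structure. Murphy (1995) and Parner (1998) have independent families. Ogata (1978), Bickel, Ritov and Rydén (1998) and Duverger and Rousseau (2026) have an ordering in time. Jiang (2013, 2025) treats crossed designs with Gaussian effects. Le Cam and Yang (1988) study when local asymptotic normality survives a loss of information in models with independent components. The calculus behind (2) needs none of these structures, and one may ask whether the asymptotic theory needs them.

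This article shows that it does not, as long as the exposure is bounded. The spaces and kernels may change arbitrarily with the sample size.

* Theorem 1 is a finite sample normal approximation for additive statistics under the posterior of the partition. Its constants depend only on $\sup b$.
* Theorem 2 states that (2) is locally asymptotically normal under smoothness and moment conditions on the parametrization.
* Theorem 3 adds an identifiability condition. It gives the Bernstein–von Mises theorem, efficiency of the maximum likelihood estimator and of the posterior mean, and the Wilks theorem.

Throughout, $\mu$ is a latent random field and probabilities refer to the marginal law of $X$ at a fixed $\theta_0$. This differs from the regime of a fixed mixing measure and diverging exposure, studied for instance by De Blasi, Peccati and Prünster (2009) and Franssen, Nguyen and van der Vaart (2024). The parameter $\theta$ is finite dimensional. The function $Y$ is non-random, so independent censoring is covered by conditioning, but removal of a subject at its first failure is not.

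The proofs rest on one property of the gamma process. Deleting a point from a latent cluster contracts the size-biased intensity of the clusters. This is a quantitative form of the discrete self-decomposability of the negative binomial law (Steutel and van Harn (1979)). It makes a disintegration identity for posterior expectations coercive, first in $L^2$ and then in $L^{2+\epsilon}$.

The gain of $\epsilon$ follows the idea of Meyers (1963) for elliptic equations, which Conlon and Naddaf (2000), among others, used for random media. The normal approximation then uses add-one differences, as in Peccati, Solé, Taqqu and Utzet (2010), and a differential equation for a characteristic function, as in Tikhomirov (1980). An earlier limit theorem for partitions that needs no geometry is that of Godsil (1981) for matchings. It depends on real zeros of the matching polynomial and concerns cells of size at most two.

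Section 2 describes the clusters, and section 3 contains the main estimates. Section 4 treats the posterior of the partition. Section 5 treats the posterior of $\theta$ and gives the counterexamples. In section 6 all conditions are verified for two regression models.

1.1 *Cox regression with overlapping frailties.* Suppose that subject $j=1,\dots,n$ experiences recurrent events during $[0,1]$ with intensity

$$Y_j(t)\exp\{\eta^tz_j(t)\}\,\xi_j,\qquad \xi_j=\omega^{-1}\int_{\mathcal V}a_j(v)\,\gamma_{\omega\alpha}(dv).\tag{3}$$

Here $\gamma_{\omega\alpha}$ is a gamma process with shape $\omega\alpha$, and the loadings $a_j\ge0$ are known, with $\int a_j\,d\alpha=1$. A log-linear baseline hazard may be included in the covariates $z_j$. The frailties have mean one and covariances $\omega^{-1}\int a_ia_j\,d\alpha$.

The points of $\mathcal V$ may represent households, ancestors, contacts or sources of pollution. If the subjects sharing them form a connected network, the sample contains no independent groups. On a well connected network it cannot even be cut into large groups by removing a small fraction of the subjects. Corollary 2 gives the Bernstein–von Mises theorem for $(\eta,\omega)$ on every network for which $\sum_ja_j(v)$ is bounded, given bounded covariates and two non-degeneracy conditions.

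## 2. Weighted Gamma Random Measures and Their Clusters

In sections 2–4 the parameter is fixed and is dropped from the notation. Assume that $b\le B$ and $\int b\,d\alpha<\infty$, and put

$$A=1+B,\qquad \rho=1-1/A .$$

A *cluster* is a pair $c=(v,x)$, where $v\in\mathcal V$ and $x$ is a non-zero finite counting measure on $\mathcal S$. Write $|c|$ for the mass of $x$. Sums over $t\in c$ run over the points of $x$ with multiplicity, and $c$ stands for $x$ in expressions such as $X+c$.

Let $\nu$ be the measure on clusters whose part with $|c|=m$ is the image, under $x=\sum_{l}\delta_{t_l}$, of

$$\frac1m\,\alpha(dv)\prod_{l=1}^m\frac{\kappa(t_l,v)}{1+b(v)}\,\tau(dt_l).\tag{4}$$

Its total mass is $\int\log(1+b)\,d\alpha<\infty$. Let $\Phi$ be a Poisson process of clusters with intensity $\nu$.

LEMMA 1. *The process $X$ has the law of $\sum_{c\in\Phi}c$. Moreover, for every measurable $\psi\ge0$ on the finite counting measures with $\psi(0)=0$,*

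$$\int\sum_{t\in c}\psi(c-\delta_t)\,\nu(dc)\le\rho\int|c|\,\psi(c)\,\nu(dc).\tag{5}$$

PROOF. Let $u:\mathcal S\to[0,1]$ and $y(v)=\int u(t)\kappa(t,v)\tau(dt)$. The Laplace functional of the gamma process gives
$$E\prod_{t\in X}(1-u(t))=\exp\Big\{-\int\log(1+y)\,d\alpha\Big\}.$$
For $\sum_{c\in\Phi}c$ the integrand in the exponent is
$$\sum_{m\ge1}\frac1m\Big[\Big(\frac b{1+b}\Big)^m-\Big(\frac{b-y}{1+b}\Big)^m\Big]=\log(1+y),$$
so the two laws agree.

On the left of (5), the $m$ choices of $t$ cancel the factor $1/m$ in (4). Integrating out the deleted point gives a factor $b/(1+b)$. The left side therefore equals $\int b(v)(1+b(v))^{-1}|c|\psi(c)\,\nu(dc)$. □

From now on $X=\sum_{c\in\Phi}c$. The first assertion of Lemma 1 is well known. Comparing (4) with (2) shows that the conditional law of $\Phi$ given $X$ is the posterior of the partition and of its distinct latent values in James (2003, Theorem 4).

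Let $\nu_m=\nu\{|c|=m\}$. Taking $\psi$ in (5) to be the indicator of mass $m$ gives

$$m\nu_m\le\rho^{m-1}\nu_1.\tag{6}$$

In particular the number $|X|$ of events has all moments.

Two standard facts will be used (Last and Penrose (2018), Theorems 4.1 and 18.7). Write $D_cG=G(\Phi+\delta_c)-G(\Phi)$. The Mecke formula, valid for non-negative or integrable $f$, and the Poincaré inequality, valid for square integrable $G$, are

$$E\sum_{c\in\Phi}f(\Phi,c)=E\int f(\Phi+\delta_c,c)\,\nu(dc),\qquad \operatorname{Var}G\le E\int|D_cG|^2\,\nu(dc).$$

REMARK 1. Sections 3 and 4 use only that $\nu$ is finite and satisfies (5). They apply equally to generalized gamma measures of index $\sigma\in(0,1)$. For these, the factor $b/(1+b)$ in the proof above is multiplied by $1-\sigma/|c|$.

## 3. Disintegration and Regularity of Posterior Expectations

For functions $f(\Phi,c,t)$ define

$$M[f]=E\int\sum_{t\in c}f(\Phi,c,t)\,\nu(dc),\qquad\|f\|_p=M[|f|^p]^{1/p}.$$

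For a function $g$ of the cluster alone, $\|g\|_p^p=\int|c|\,|g|^p\,d\nu$. Call a function *tame* if it is bounded by a polynomial in the total number of points in its arguments. By (6), tame functions are $M$-integrable.

For a function $H$ of the data there are two differences,

$$DH=H(X+c)-H(X),\qquad\nabla H=H(X+c)-H(X+c-\delta_t).$$

The first adds a whole cluster, and the second removes one of its points again. Apply (5), for fixed $X$, to $\psi(x)=|H(X+x)-H(X)|^p$. This gives, for $p\geq1$,

$$M[|DH-\nabla H|^p]\le\rho\,M[|DH|^p],\qquad\text{and so}\qquad\|\nabla H\|_p\le2\|DH\|_p.\tag{7}$$

Note that $\nabla H$ depends only on the pair $(X+c,t)$. It can therefore serve as a test function in the next lemma.

LEMMA 2. *Let $G(\Phi)$ and $\Psi(x,t)$ be tame, and suppose that $E[G|X]=0$. Then*
$$M[\Psi(X+c,t)\,DG]=0 .$$

PROOF. By the Mecke formula,
$$M[\Psi(X+c,t)G(\Phi+\delta_c)]=E\Big[G\sum_{t\in X}\Psi(X,t)\Big]=0 .$$
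Also $M[\Psi(X+c,t)G(\Phi)]=0$, by conditioning on $X$ for fixed $c$ and $t$. □

For a real function $g\in L^2(\nu)$ put

$$S=\int g\,d(\Phi-\nu),\qquad F=E[S|X],\qquad U=S-F,\qquad V=EU^2 .$$

In the rest of this section $g$ is bounded. Then $|S|\le C(1+|X|)$, and a version of $F$ is fixed that obeys the same bound everywhere. The difference

$$w:=DU=g(c)-\{F(X+c)-F(X)\}$$

depends on $\Phi$ only through $X$. Finally, set

$$r=2+\frac1{24A}.$$

LEMMA 3. *For $2\le p\le r$ one has $\|DF\|_p\le16A\|g\|_p$, and hence $\|w\|_p\le17A\|g\|_p$.*

PROOF. Let $\epsilon=p-2$. For real $x$ and $y$,

$$|x-y|^\epsilon(x-y)\,x\ \ge\ \tfrac12(|x|^p-|y|^p)-3\epsilon(|x|^p+|y|^p).\tag{8}$$

By homogeneity it suffices to check this when $\max(|x|,|y|)=1$. Then $u=x-y$ satisfies $|u|\le2$, and $\big||u|^\epsilon u-u\big|\le2\epsilon$. Indeed, this difference is at most $\epsilon|u|\log(1/|u|)$ when $|u|\le1$, and at most $2(2^\epsilon-1)$ otherwise. Moreover $ux\ge(x^2-y^2)/2$, $x^2\ge|x|^p$ and $y^2\le|y|^p+\epsilon$. Together these give (8).

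Apply Lemma 2 with $G=U$ and $\Psi=|\nabla F|^\epsilon\nabla F$. It yields $M[\Psi\,DF]=M[\Psi g]$. Use (8) with $x=DF$ and $y=DF-\nabla F$, and then (7), to obtain

$$M[\Psi\,DF]\ge\Big(\frac{1-\rho}2-6\epsilon\Big)\|DF\|_p^p\ge\frac1{4A}\|DF\|_p^p .$$

By Hölder's inequality and (7),
$$M[\Psi g]\le\|\nabla F\|_p^{p-1}\|g\|_p\le4\|DF\|_p^{p-1}\|g\|_p .$$
Since $F$ is tame, $\|DF\|_p$ is finite, and the result follows. □

The exponent $p>2$ is what matters in Lemma 3. For $g$ of size $n^{-1/2}$ and $\nu$ of mass of order $n$, it gives $\|DF\|_r\to0$. So no small set of clusters has an appreciable influence on the posterior mean, however the kernel connects them to the others.

LEMMA 4. *For real $s$ let $\phi(X)=E[e^{isU}|X]$. Then*
$$(\operatorname{Var}\phi)^{1/2}\le12A^{1/2}\|sw\|_r^{r/2}.$$

PROOF. Choose a version with $|\phi|\le1$. Apply Lemma 2 to $G=e^{isU}-\phi$. Here $DG=e^{isU}(e^{isw}-1)-D\phi$, and $w$ is a function of $(X,c)$. Conditioning on $X$ therefore gives, for every tame $\Psi=\Psi(X+c,t)$,

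$$M[\Psi\,D\phi]=M[\Psi\,\phi(X)(e^{isw}-1)].$$

A second application of Lemma 2, with $G=U$ and the test function $\Psi\,\phi(X+c)$, gives $M[\Psi\,\phi(X+c)\,w]=0$. Subtracting $is$ times this identity removes the linear term:

$$M[\Psi\,D\phi]=M[\Psi R],\qquad R=\phi(X)(e^{isw}-1-isw)-isw\,D\phi .$$

Take $\Psi=\overline{\nabla\phi}$. By (7),

$$\operatorname{Re}M[\overline{\nabla\phi}\,D\phi]=\tfrac12M\big[|\nabla\phi|^2+|D\phi|^2-|D\phi-\nabla\phi|^2\big]\ge\tfrac12\|\nabla\phi\|_2^2+\frac1{2A}\|D\phi\|_2^2 .$$

On the other hand $|M[\overline{\nabla\phi}R]|\le\frac12\|\nabla\phi\|_2^2+\frac12\|R\|_2^2$. Hence $\|D\phi\|_2\le A^{1/2}\|R\|_2$.

For real $x$,

$$|e^{ix}-1-ix|\le2|x|^{r/2}.\tag{9}$$

Let $a=1/(2A^{1/2})$, so that $a^{1-r/2}\le2$. Separate the cases $|sw|\le a$ and $|sw|>a$, and use $|D\phi|\le2$ in the second. This gives
$$|sw|\,|D\phi|\le a|D\phi|+4|sw|^{r/2}.$$
It follows that $\|R\|_2\le a\|D\phi\|_2+6\|sw\|_r^{r/2}$, and therefore $\|D\phi\|_2\le12A^{1/2}\|sw\|_r^{r/2}$. Since $|c|\ge1$, the Poincaré inequality completes the proof. □

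## 4. Normal Approximation for the Posterior of the Partition

THEOREM 1. *Let $\nu$ be a finite measure satisfying (5) with $\rho=1-1/A$, and let $r=2+1/(24A)$. There is an absolute constant $C$ such that, for every $g$ with $\|g\|_2\le1$ and every real $s$,*

$$\Big(E\,\big|E[e^{is(S-F)}|X]-e^{-Vs^2/2}\big|^2\Big)^{1/2}\le C A^{5/2}(1+|s|)^4\,\|g\|_r^{r/2}.\tag{10}$$

PROOF. Suppose first that $g$ is bounded. In this proof $C$ denotes absolute constants. Since $(17A)^{r/2}\le34A$, Lemmas 3 and 4 give

$$\|sw\|_r^{r/2}\le34A|s|^{r/2}\|g\|_r^{r/2},\qquad(\operatorname{Var}\phi)^{1/2}\le CA^{3/2}|s|^{r/2}\|g\|_r^{r/2}.\tag{11}$$

It remains to identify $f(s)=E\phi=Ee^{isU}$. One has

$$f'(s)=iE[Se^{isU}]-iE[F\phi].$$

Since $EF=0$ and $EF^2\le1$, the last term is at most $(\operatorname{Var}\phi)^{1/2}$ in modulus. Let $\Gamma=\int gw\,d\nu$, which is a function of $X$. By the Mecke formula, (9) and the Cauchy–Schwarz inequality,

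$$E[Se^{isU}]=E\int g\,\phi(X)(e^{isw}-1)\,d\nu=isE[\phi\Gamma]+R',\qquad|R'|\le2\|sw\|_r^{r/2}.$$

The Mecke formula also gives $E\Gamma=E[SU]=V$. By Lemma 3, $E\Gamma^2\le\|g\|_2^2\|w\|_2^2\le(17A)^2$. Thus
$$|E[\phi\Gamma]-Vf(s)|\le17A(\operatorname{Var}\phi)^{1/2}.$$
Combining these bounds with (11),

$$|f'(s)+sVf(s)|\le CA^{5/2}(1+|s|)^3\|g\|_r^{r/2}.$$

Multiply by $e^{Vs^2/2}$ and integrate, starting from $f(0)=1$. This bounds $|f(s)-e^{-Vs^2/2}|$ by the right side of (10). Together with (11), it proves (10).

For unbounded $g$, apply the result to $g\,I\{|g|\le K\}$ and let $K\to\infty$. The corresponding $S$, $F$ and $U$ converge in $L^2$, so the left side of (10) converges. □

COROLLARY 1. *Consider any sequence of pairs $(\nu,g)$ such that (5) holds with a fixed $A$, $\|g\|_2$ is bounded and $\|g\|_r\to0$. Suppose that $\int g^2d\nu\to\Sigma$ and $V\to V_0$. Then the bounded Lipschitz distance between the conditional law of $U$ given $X$ and $\mathcal N(0,V_0)$ tends to zero in probability. Moreover $S\Rightarrow\mathcal N(0,\Sigma)$ and $F\Rightarrow\mathcal N(0,\Sigma-V_0)$.*

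PROOF. After a fixed rescaling of $g$, Theorem 1 applies. By Fourier inversion and dominated convergence,
$$E[\psi(U)|X]\to\int\psi\,d\mathcal N(0,V_0)\quad\text{in }L^1$$
for each smooth $\psi$ of compact support. This gives the first assertion. Next,
$$\log Ee^{isS}=\int(e^{isg}-1-isg)\,d\nu\to-\Sigma s^2/2,$$
because $\|g\|_r\to0$. Finally,
$$Ee^{isS}=E[e^{isF}\phi]=e^{-V_0s^2/2}Ee^{isF}+o(1),$$
which identifies the limit of $Ee^{isF}$. □

REMARK 2. Let $n=E|X|$ and $g\equiv n^{-1/2}$. Then $S$ is the centred number of cells of the partition, divided by $\sqrt n$. The right side of (10) becomes
$$CA^{5/2}(1+|s|)^4\,n^{-1/(96A)},$$
for every kernel and every pair of spaces. This still tends to zero when $A=o(\log n/\log\log n)$.

## 5. Posterior Analysis of the Euclidean Parameter

Consider a sequence of models (1) indexed by $n\to\infty$. The spaces, the kernel and the shape measure may depend on $n$ in any way. The parameter set $\Theta\subset\mathbb R^d$ is a fixed compact rectangle, and $\theta_0$ is an interior point. Unless another parameter is indicated, probabilities refer to $\theta_0$. Constants do not depend on $n$ or $\theta$, and the conditions below are required for all large $n$.

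**(A1)** $b_\theta(v)\le B$ for all $\theta$ and $v$.

**(A2)** The shape is $\alpha_\theta=a_\theta\alpha$ with $a_\theta>0$, and the set $\{\kappa_\theta>0\}$ does not depend on $\theta$. The functions $\log a_\theta$, $b_\theta$ and, on this set, $\log\kappa_\theta$ are twice continuously differentiable in $\theta$. The derivatives of $b_\theta$ may be taken under the integral sign. With
$$Q_\theta(t,v)=1+\sum_{j=1}^2\big(|\partial_\theta^j\log a_\theta(v)|+|\partial_\theta^j\log\kappa_\theta(t,v)|\big),$$
for each $k\ge1$ there is a constant $C_k$ such that $\iint Q_\theta^k\,\kappa_\theta\,d\tau\,d\alpha_\theta\le C_kn$.

**(A3)** There is $c_0>0$ such that, for all $\theta\in\Theta$,
$$\mathsf d(\theta):=\sup_H\,\{E_\theta H(X)-E_{\theta_0}H(X)\}\ge c_0\,n\,|\theta-\theta_0|.$$
The supremum is over measurable statistics $H$ that change by at most one when an event is added.

Condition (A2) concerns only the ingredients of the model and does not involve (2). Condition (A3) is identifiability in the Kantorovich distance. It can be checked with simple statistics, as in section 6.

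5.1 *Local asymptotic normality.* Put

$$\ell_\theta(c)=\log a_\theta(v)+\sum_{t\in c}\log\kappa_\theta(t,v)-|c|\log(1+b_\theta(v)).$$

By (4), $d\nu_\theta/d\nu_{\theta_0}=e^{\ell_\theta-\ell_{\theta_0}}$. The likelihood ratio of $\Phi$ is therefore

$$\Lambda_\theta=\exp\Big\{\int(\ell_\theta-\ell_{\theta_0})\,d\Phi-\int d\nu_\theta+\int d\nu_{\theta_0}\Big\},$$

and $L(\theta)/L(\theta_0)=E[\Lambda_\theta|X]$. With dots denoting derivatives in $\theta$, define

$$Z_n(h)=\frac{L(\theta_0+h/\sqrt n)}{L(\theta_0)},\qquad\Delta_n=\frac1{\sqrt n}E\Big[\int\dot\ell_{\theta_0}\,d(\Phi-\nu_{\theta_0})\,\Big|\,X\Big],\qquad I_n=\operatorname{Cov}\Delta_n .$$

By Fisher's identity, $\sqrt n\Delta_n$ is the score of (2) and $nI_n$ is the Fisher information in $X$.

LEMMA 5. *Under (A1) and (A2), for every $k\geq1$ and every even $m\ge2$,*

$$\int|c|^k(1+|\dot\ell_\theta|+|\ddot\ell_\theta|)^k\,d\nu_\theta\le C_kn,\tag{12}$$

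$$E\,|Z_n^{1/m}(h)-Z_n^{1/m}(h')|^m\le C_m|h-h'|^m.\tag{13}$$

*Moreover $L$ is almost surely continuous on $\Theta$.*

PROOF. Let $\bar Q(v)=b_\theta^{-1}\int Q_\theta^2\kappa_\theta\,d\tau\ge1$. The first two derivatives of $b_\theta$ are bounded by $Cb_\theta\bar Q$. So those of $\log(1+b_\theta)$ are bounded by $C\bar Q^2$. The integrand in (12) is then at most
$$C|c|^{2k}\sum_{t\in c}\{Q_\theta(t,v)^k+\bar Q(v)^{2k}\}.$$
For any $\psi\ge0$, formula (4) and (A1) give
$$\int|c|^{2k}\sum_{t\in c}\psi(t,v)\,d\nu_\theta\le\Big(\sum_{j\ge1}j^{2k}\rho^{j-1}\Big)\iint\psi\,\kappa_\theta\,d\tau\,d\alpha_\theta .$$
By Jensen's inequality, $b_\theta\bar Q^{2k}\le\int Q_\theta^{4k}\kappa_\theta\,d\tau$. Now (12) follows from (A2).

By (12) and Taylor's formula, $\int d\nu_\theta$ is continuously differentiable with gradient $\int\dot\ell_\theta\,d\nu_\theta$. Hence, for $\theta=\theta_0+h/\sqrt n$,
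$$\partial_h\Lambda_\theta^{1/m}=m^{-1}\Lambda_\theta^{1/m}S_\theta,\qquad S_\theta=n^{-1/2}\int\dot\ell_\theta\,d(\Phi-\nu_\theta).$$
The $m$th absolute moment of this gradient is $m^{-m}E_\theta|S_\theta|^m$. It is bounded, because under $\theta$ the vector $S_\theta$ is centred and its cumulants of order $j\ge2$ are $O(n^{1-j/2})$. Integration along a segment proves the analogue of (13) for $\Lambda$. The conditional Minkowski inequality
$$\big|E[\Lambda_\theta|X]^{1/m}-E[\Lambda_{\theta'}|X]^{1/m}\big|^m\le E\big[\,|\Lambda_\theta^{1/m}-\Lambda_{\theta'}^{1/m}|^m\,\big|\,X\big]$$
transfers it to $Z_n$.

Taking $m>d$, Kolmogorov's criterion gives $E\sup_\theta\Lambda_\theta<\infty$ for each $n$. Continuity of $L$ follows by dominated convergence under the conditional law of $\Phi$. □

THEOREM 2. *Under (A1) and (A2), the matrices $I_n$ are bounded, and for every $R>0$,*

$$\sup_{|h|\le R}\Big|\log Z_n(h)-h^t\Delta_n+\tfrac12h^tI_nh\Big|\to0\quad\text{in probability}.\tag{14}$$

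*Along every subsequence on which $I_n\to I$, one has $\Delta_n\Rightarrow\mathcal N(0,I)$.*

PROOF. Boundedness of $I_n$ follows from (12). Fix $h$, and let $g=n^{-1/2}h^t\dot\ell_{\theta_0}$ and $\nu=\nu_{\theta_0}$. By (12), $\|g\|_2$ is bounded and $\|g\|_r^r=O(n^{1-r/2})$. It suffices to argue along subsequences on which $\int g^2d\nu\to\Sigma$ and $V\to V_0$. In the notation of Corollary 1, $F=h^t\Delta_n$ and $h^tI_nh\to\Sigma-V_0$. That corollary and the Cramér–Wold device prove the assertion about $\Delta_n$.

Let $\theta=\theta_0+h/\sqrt n$ and $\zeta=e^{(\ell_\theta-\ell_{\theta_0})/2}-1$. The second derivative of $e^{\ell_\theta/2}$ is $(\frac12\ddot\ell_\theta+\frac14\dot\ell_\theta\dot\ell_\theta^t)e^{\ell_\theta/2}$. Taylor's formula and (12) thus give
$$\int(\zeta-g/2)^2d\nu=O(1/n).$$
Hence $\zeta$ inherits the Lindeberg condition from $g$. Consequently $\max_{c\in\Phi}|\zeta(c)|\to0$ and $\int\zeta^2d\Phi\to\Sigma/4$ in probability. Expanding the logarithm,

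$$\log\Lambda_\theta=2\int\log(1+\zeta)\,d\Phi-\int(2\zeta+\zeta^2)\,d\nu=F+U-\Sigma/2+o_P(1).$$

The variables $\Lambda_\theta$ have mean one, and their lognormal limit has mean one. They are therefore uniformly integrable. So $E[\Lambda_\theta\wedge K|X]$ approximates $Z_n(h)$ in $L^1$ as $K\to\infty$, uniformly in $n$.

For fixed $K$, the function $u\mapsto e^{F+u-\Sigma/2}\wedge K$ is bounded and Lipschitz, uniformly in $F$. By Corollary 1,

$$E[\Lambda_\theta\wedge K|X]=\int(e^{F+u-\Sigma/2}\wedge K)\,\mathcal N(0,V_0)(du)+o_P(1).$$

Let $K\to\infty$. Since $F$ is tight,
$$Z_n(h)=\exp\{F-(\Sigma-V_0)/2\}+o_P(1).$$
This is (14) for a single $h$. By (13) with $m>d$, the processes $Z_n^{1/m}$ are tight in the uniform norm on $\{|h|\le R\}$. So the convergence is uniform. □

5.2 *The Bernstein–von Mises theorem.*

THEOREM 3. *Assume (A1)–(A3). Let the prior have a bounded density on $\Theta$ that is continuous and positive at $\theta_0$, and let $\hat\theta$ be a measurable maximizer of (2). Then the eigenvalues of $I_n$ are bounded away from zero for large $n$, and the following hold.*

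(i) *$\sqrt n(\hat\theta-\theta_0)=I_n^{-1}\Delta_n+o_P(1)$, and $(nI_n)^{1/2}(\hat\theta-\theta_0)$ is asymptotically standard normal.*

(ii) *The total variation distance between $\pi(d\theta|X)$ and $\mathcal N(\hat\theta,(nI_n)^{-1})$ tends to zero in probability.*

(iii) *The posterior mean is $\hat\theta+o_P(n^{-1/2})$, and the posterior covariance is $(nI_n)^{-1}+o_P(n^{-1})$.*

(iv) *$2\log\{L(\hat\theta)/L(\theta_0)\}\Rightarrow\chi^2_d$.*

PROOF. The argument follows the method of Ibragimov and Has'minskii (1981, Chapter I). The first step is the bound

$$EZ_n^{1/2}(h)\le2e^{-c|h|^2}.\tag{15}$$

Under any $\theta$, write $X$ as a sum of $\lceil n\rceil$ independent cluster processes $X_j$, each with intensity $\nu_\theta/\lceil n\rceil$. By (6) and (A2), the variables $|X_j|$ have a uniformly bounded exponential moment of some fixed order. For $H$ as in (A3), the $j$th Doob martingale difference of $H(X)$ is at most $|X_j|+E_\theta|X_j|$ in modulus. Hence there is $\lambda_0>0$ such that
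$$E_\theta e^{\lambda(H-E_\theta H)}\le e^{Cn\lambda^2}\qquad(|\lambda|\le\lambda_0).$$

For $\theta=\theta_0+h/\sqrt n\neq\theta_0$, choose $H$ whose means under $\theta$ and $\theta_0$ differ by at least $c_0n|\theta-\theta_0|/2$. Let $\mathcal E$ be the event that $H$ exceeds the midpoint of these means. Take $|\lambda|$ to be a small fixed multiple of $|\theta-\theta_0|$, which is possible because $\Theta$ is bounded. Markov's inequality shows that $P_{\theta_0}(\mathcal E)$ and $P_\theta(\mathcal E^c)$ are at most $e^{-2c|h|^2}$. Since
$$EZ_n^{1/2}(h)\le P_{\theta_0}(\mathcal E)^{1/2}+P_\theta(\mathcal E^c)^{1/2},$$
the bound (15) follows.

If $I_n\to I$ along a subsequence, Theorem 2 gives $EZ_n^{1/2}(h)\to e^{-h^tIh/8}$ for every $h$. Comparison with (15) for large $|h|$ shows that all eigenvalues of $I$ are at least $8c$.

Next take $m=4d$, and divide $\sqrt n(\Theta-\theta_0)$ into rectangles with sides between $1/2$ and $1$. Let $\mathcal B$ be one of them, at distance $R$ from the origin. By (13) and Kolmogorov's criterion, the Hölder seminorm of order $1/2$ of $Z_n^{1/m}$ on $\mathcal B$ has bounded expectation. Bound the supremum over $\mathcal B$ by the sum over a grid of mesh $\epsilon$ plus the oscillation. By (15) and Jensen's inequality,
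$$E\sup_{\mathcal B}Z_n^{1/m}\le C\epsilon^{-d}e^{-2cR^2/m}+C\epsilon^{1/2}.$$
The choice $\epsilon=e^{-cR^2/(md)}$ makes this at most $Ce^{-c'R^2}$.

Put $Z_n=0$ outside $\sqrt n(\Theta-\theta_0)$. Sum over the rectangles, using the subadditivity of $x\mapsto x^{1/m}$. It follows that
$$\sup_{|h|>R}Z_n(h)\qquad\text{and}\qquad\int_{|h|>R}(1+|h|^2)Z_n(h)\,dh$$
tend to zero in probability as $R\to\infty$, uniformly in large $n$.

The same is true of $\tilde Z_n(h)=\exp(h^t\Delta_n-\frac12h^tI_nh)$, because $\Delta_n$ is tight and $I_n$ is bounded below. Together with (14), this gives

$$\sup_h|Z_n-\tilde Z_n|+\int(1+|h|^2)\,|Z_n-\tilde Z_n|\,dh\to0\quad\text{in probability}.$$

The function $\tilde Z_n$ is proportional to the $\mathcal N(I_n^{-1}\Delta_n,I_n^{-1})$ density. Its maximum is $\exp(\frac12\Delta_n^tI_n^{-1}\Delta_n)$, and its integral is bounded away from zero. Uniform convergence and Theorem 2 give (i) and (iv). The prior density at $\theta_0+h/\sqrt n$ is bounded and converges locally uniformly to a positive constant. Convergence of the integral therefore gives (ii) and (iii). □

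REMARK 3. By (i) and (ii), equal-tailed credible intervals for the coordinates of $\theta$ have asymptotically exact coverage. Along any subsequence on which $I_n$ converges, Theorem 2 makes Hájek's convolution theorem applicable. The expansion in (i) then shows that $\hat\theta$ and the posterior mean are regular and efficient. By (iii), the posterior covariance consistently estimates the efficiency bound.

5.3 *Two counterexamples.* The first example shows that (A1) cannot be relaxed to polylogarithmic growth.

PROPOSITION 1. *There is a sequence of models (1) with a real local parameter $h$, expected number of events $n\to\infty$ and exposure $O((\log n)^4)$, with the following properties. The experiments in which $\mu$ is observed are locally asymptotically normal. For each $h>0$, the likelihood ratio of $X$ converges in law to a bounded non-constant variable.*

PROOF. Let $N\ge3$ be odd, $\mathcal V=\{0,\dots,N\}$ and $\mathcal S=\{1,\dots,N\}$. Let the $\mu_i$ be independent gamma variables of shape $4^i$ and scale one, except that $\mu_N$ has scale $1+h2^{-N}$. Observing $\mu$ is then a locally asymptotically normal experiment. The variable $\zeta_N$, where $\zeta_i=2^{-i}\mu_i-2^i$, converges in total variation to $\mathcal N(h,1)$.

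Put $d_0=d_N=1/N$, and $d_i=1$ otherwise. Given $\mu$, let the $X_j$ be independent Poisson variables with means $N^42^j\lambda_j$, where
$$\lambda_j=d_{j-1}2^{-(j-1)}\mu_{j-1}+d_j2^{-j}\mu_j .$$
The exposure is $O(N^4)$, and $\log n$ is of order $N$.

Let $\zeta_*=\mu_0+\zeta_N$. The alternating sum $\sum_j(-1)^{j-1}\lambda_j$ equals $(\zeta_*+2^N)/N$. Define
$$\hat\zeta=N\sum_j(-1)^{j-1}\frac{X_j}{N^42^j}-2^N.$$
At $h=0$ one has $E\lambda_j\le2^{j+1}$, and hence $E(\hat\zeta-\zeta_*)^2\le2/N$.

Next let $y_i=\zeta_i-(-1)^i\mu_0/N$ for $0<i<N$. Up to additive constants,
$$\lambda_1=y_1,\qquad\lambda_j=y_{j-1}+y_j\quad(1<j<N),\qquad\lambda_N=y_{N-1}+\zeta_*/N .$$
So $X$ is generated from $(\zeta_*,y)$ by a Markov kernel that does not involve $h$.

For $0<i<N$, the Fisher information for location of $\zeta_i$ is $4^i/(4^i-2)\le2$. Given $\mu_0$, the squared Hellinger distance between the laws of $y$ and $(\zeta_i)_{0<i<N}$ is thus $O(\mu_0^2/N)$. Up to $o(1)$ in total variation, therefore, $y$ is independent of $\zeta_*$ and has a law free of $h$.

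In the same sense $\zeta_*$ has density $p(\cdot-h)$. Here $p(x)=e^{1/2-x}\,\mathsf N(x-1)$ is the convolution of the standard exponential and normal densities, and $\mathsf N$ is the standard normal distribution function. For $h>0$, the ratio $q=p(\cdot-h)/p$ is continuous, non-constant and bounded by $e^h$. The likelihood ratio of $X$ is consequently
$$E[q(\zeta_*)|X]+o_P(1)=q(\hat\zeta)+o_P(1).$$
It converges in law to $q$ evaluated at a variable with density $p$. □

The second example shows that small clusters are no substitute for (5).

PROPOSITION 2. *There is a sequence of Poisson cluster processes, with exactly two points in every cluster, for which the experiments generated by $\Phi$ are locally asymptotically normal, while those generated by $X$ are not, along any subsequence.*

PROOF. Take a cycle with an even number $N$ of vertices. Edge $e$ carries a Poisson number $\xi_e$ of clusters, with mean $N+(-1)^eh$. Each cluster consists of the two endpoints of its edge. The experiment generated by $\xi$ is locally asymptotically normal, with central statistic
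$$S=N^{-1}\sum_e(-1)^e\xi_e\Rightarrow\mathcal N(h,1).$$

The vertex counts $X$ determine $\xi$ up to integer multiples of the vector $u=((-1)^e)_e$. So $e^{2\pi iS}$ is a function of $X$. Its mean tends to $e^{2\pi ih-2\pi^2}$. Hence the laws of $X$ at $h=0$ and $h=1/2$ stay apart in total variation.

The $\chi^2$ divergence of $1+\mathrm{Poisson}(\lambda)$ from $\mathrm{Poisson}(\lambda+1)$ equals $(1-y+y^2)e^y-1=O(\lambda^{-2})$, where $y=1/(\lambda+1)$. Therefore the law of $\xi$ at $h=1$ and the law of $\xi+u$ at $h=0$ merge in total variation. Adding $u$ does not change $X$, so the laws of $X$ at $h=0$ and $h=1$ merge.

Under local asymptotic normality this would force the information to be zero. The laws at $h=0$ and $h=1/2$ would then merge as well, which is a contradiction. □

## 6. Posterior Analysis for Two Regression Models

6.1 *Recurrent events on a network.* Consider model (3), with $\theta=(\eta,\omega)$ in a compact rectangle on which $\omega>0$. The space $\mathcal V$, the measure $\alpha$, the loadings and the covariates may all depend on $n$.

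COROLLARY 2. *Suppose that $0\le Y_j\le1$, $|z_j|\le K$ and $\sum_ja_j(v)\le K$. Suppose also that, for large $n$, the smallest eigenvalue of the first expression below and the value of the second are bounded away from zero:*
$$\frac1n\sum_j\int_0^1Y_jz_jz_j^t\,dt,\qquad\frac1n\sum_j\Big(\int_0^1Y_j\,dt\Big)^2\int a_j^2\,d\alpha .$$
*Then (A1)–(A3) hold, so that Theorems 2 and 3 apply at every interior $\theta_0$.*

PROOF. Here $\alpha_\theta=\omega\alpha$ and $\kappa_\theta((j,t),v)=\omega^{-1}Y_j(t)e^{\eta^tz_j(t)}a_j(v)$. The exposure and $Q_\theta$ are bounded, and $E_\theta|X|\le Cn$. This gives (A1) and (A2).

For $\eta\ne\eta_0$ take $H=\int u\,dX$, with $u(j,t)=(\eta-\eta_0)^tz_j(t)/(K|\eta-\eta_0|)$. The difference of its means under $\theta$ and $\theta_0$ is
$$\sum_j\int Y_j\,u\,(e^{\eta^tz_j}-e^{\eta_0^tz_j})\,dt .$$
By the mean value theorem and the first non-degeneracy condition,

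$$\mathsf d(\theta)\ge cn|\eta-\eta_0|.\tag{16}$$

Next take $H$ to be plus or minus the number of subjects with no event. Put $e_j=\int Y_je^{\eta^tz_j}dt$ and $x_j(v)=e_ja_j(v)/\omega$. Subject $j$ has no event with probability
$$\exp\Big\{-\omega\int\log(1+x_j)\,d\alpha\Big\}.$$
The quantity $\omega\int\log(1+x_j)\,d\alpha$ and its gradient in $\eta$ are bounded. Since $x_j$ is bounded, its derivative in $\omega$ satisfies
$$\int\Big\{\log(1+x_j)-\frac{x_j}{1+x_j}\Big\}d\alpha\ge c\,e_j^2\int a_j^2\,d\alpha .$$
The second non-degeneracy condition now gives
$$\mathsf d(\theta)\ge cn|\omega-\omega_0|-Cn|\eta-\eta_0|.$$
A convex combination of this bound and (16) proves (A3). □

6.2 *The Poisson/gamma random field.* Let $W\subset\mathbb R^J$ be any union of $n$ distinct unit cubes of the integer lattice. It need not be connected, and its boundary need not be small compared with its volume. Let $k_1$ be the standard normal density, or a spherical Student density with any fixed positive number of degrees of freedom. Put $k_\sigma(x)=\sigma^{-J}k_1(x/\sigma)$. On $W$ one observes a Cox process with intensity

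$$e^{\eta^tz(t)}\,\omega^{-1}\int_{\mathbb R^J}k_\sigma(t-v)\,\gamma_{\omega\,\mathrm{Leb}}(dv).$$

The parameter $\theta=(\eta,\omega,\sigma)$ lies in a compact rectangle on which $\omega$ and $\sigma$ are positive.

COROLLARY 3. *Suppose that $z$ is measurable with $|z|\le K$, and that the smallest eigenvalue of $n^{-1}\int_Wzz^t\,dt$ is bounded away from zero. Then (A1)–(A3) hold, so that Theorems 2 and 3 apply at every interior $\theta_0$.*

PROOF. The exposure is bounded because $k_\sigma$ is a probability density. The function $Q_\theta$ is bounded for a Student kernel, and is $O(1+|t-v|^2)$ for the normal kernel. Integrating first over $v$ gives (A2). The bound (16) holds as before.

Write $\vartheta=(\omega,\sigma)$. For measurable $\psi:[0,1)^J\to[0,e^{-K|\eta_0|}]$, extended by zero, define
$$H_\psi=\sum_{x}\ \prod_{t\in X}\big\{1-\psi(t-x)e^{-\eta_0^tz(t)}\big\},$$
where $x$ runs over the lower corners of the cubes of $W$. Adding an event changes $H_\psi$ by at most one. The gradient of $E_\theta H_\psi$ in $\eta$ is $O(n)$, uniformly in $\psi$. At $\eta=\eta_0$,
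$$E_\theta H_\psi=ne^{-\Pi_\psi(\vartheta)},\qquad\Pi_\psi(\vartheta)=\omega\int\log(1+\omega^{-1}k_\sigma*\psi)\,dv\in[0,1].$$
In view of (16), it is enough to show that

$$\sup_\psi|\Pi_\psi(\vartheta)-\Pi_\psi(\vartheta_0)|\ge c|\vartheta-\vartheta_0|.\tag{17}$$

Suppose that (17) fails. By compactness there are two possibilities. Either some $\vartheta\ne\vartheta_0$ has $\Pi_\psi(\vartheta)=\Pi_\psi(\vartheta_0)$ for all $\psi$, or the derivatives of all the $\Pi_\psi$ at $\vartheta_0$ vanish in a common direction.

Let $C_\vartheta=\omega^{-1}k_\sigma*k_\sigma$. As $y\downarrow0$,
$$\Pi_{y\psi}(\vartheta)=y\int\psi-\frac{y^2}2\iint\psi(t)\psi(t')C_\vartheta(t-t')\,dt\,dt'+O(y^3),$$
and this expansion may be differentiated in $\vartheta$. By polarization and continuity, the first possibility gives $C_\vartheta=C_{\vartheta_0}$ near the origin. The second makes the corresponding directional derivative of $C_\vartheta$ vanish near the origin.

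Now $k_1*k_1$ is a scale mixture of normal densities. So for $t\ne0$ the ratio $C_\vartheta(t)/C_\vartheta(0)$ depends only on $\sigma$ and has a strictly positive derivative. Also $C_\vartheta(0)$ is a constant multiple of $\omega^{-1}\sigma^{-J}$. These two facts exclude both possibilities, which proves (17). □

REMARK 4. Corollary 3 includes kernels without a first moment, and places no stationarity assumption on the covariates. Neither corollary asserts that $I_n$ converges. In this generality it need not converge, and the conclusions of Theorem 3 do not require it to.

## References

BEST, N.G., ICKSTADT, K. and WOLPERT, R.L. (2000). Spatial Poisson regression for health and exposure data measured at disparate resolutions. *J. Amer. Statist. Assoc.* **95**, 1076-1088.

BICKEL, P.J., RITOV, Y. and RYDÉN, T. (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.* **26**, 1614-1635.

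BRIX, A. (1999). Generalized gamma measures and shot-noise Cox processes. *Adv. Appl. Probab.* **31**, 929-953.

CONLON, J.G. and NADDAF, A. (2000). On homogenization of elliptic equations with random coefficients. *Electron. J. Probab.* **5**, no. 9.

DE BLASI, P., PECCATI, G. and PRÜNSTER, I. (2009). Asymptotics for posterior hazards. *Ann. Statist.* **37**, 1906-1945.

DUVERGER, M. and ROUSSEAU, J. (2026). The Bernstein-von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes. arXiv:2603.23655.

FRANSSEN, S., NGUYEN, J. and VAN DER VAART, A. (2024). The Bernstein-von Mises theorem for semiparametric mixtures. arXiv:2412.00219.

GODSIL, C.D. (1981). Matching behaviour is asymptotically normal. *Combinatorica* **1**, 369-376.

GUAN, Y., JALILIAN, A. and WAAGEPETERSEN, R. (2015). Quasi-likelihood for spatial point processes. *J.R. Statist. Soc. Ser. B* **77**, 677-697.

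IBRAGIMOV, I.A. and HAS'MINSKII, R.Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer-Verlag, New York.

ISHWARAN, H. and JAMES, L.F. (2004). Computational methods for multiplicative intensity models using weighted gamma processes. *J. Amer. Statist. Assoc.* **99**, 175-190.

JAMES, L.F. (2003). Bayesian calculus for gamma processes with applications to semiparametric intensity models. *Sankhyā* **65**, 179-206.

JIANG, J. (2013). The subset argument and consistency of MLE in GLMM: answer to an open problem and beyond. *Ann. Statist.* **41**, 177-195.

JIANG, J. (2025). Asymptotic distribution of maximum likelihood estimator in generalized linear mixed models with crossed random effects. *Ann. Statist.* **53**.

LAST, G. and PENROSE, M. (2018). *Lectures on the Poisson Process.* Cambridge University Press, Cambridge.

LE CAM, L. and YANG, G.L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* **16**, 483-520.

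LO, A.Y. and WENG, C.S. (1989). On a class of Bayesian nonparametric estimates: II. Hazard rate estimates. *Ann. Inst. Statist. Math.* **41**, 227-245.

MEYERS, N.G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* **17**, 189-206.

MØLLER, J. (2003). Shot noise Cox processes. *Adv. Appl. Probab.* **35**, 614-640.

MØLLER, J. and WAAGEPETERSEN, R. (2017). Some recent developments in statistics for spatial point patterns. *Annu. Rev. Stat. Appl.* **4**, 317-342.

MURPHY, S.A. (1995). Asymptotic theory for the frailty model. *Ann. Statist.* **23**, 182-198.

OGATA, Y. (1978). The asymptotic behaviour of maximum likelihood estimators for stationary point processes. *Ann. Inst. Statist. Math.* **30**, 243-261.

PARNER, E. (1998). Asymptotic theory for the correlated gamma-frailty model. *Ann. Statist.* **26**, 183-214.

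PECCATI, G., SOLÉ, J.L., TAQQU, M.S. and UTZET, F. (2010). Stein's method and normal approximation of Poisson functionals. *Ann. Probab.* **38**, 443-478.

STEUTEL, F.W. and VAN HARN, K. (1979). Discrete analogues of self-decomposability and stability. *Ann. Probab.* **7**, 893-899.

TIKHOMIROV, A.N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* **25**, 790-809.

WAAGEPETERSEN, R. and GUAN, Y. (2009). Two-step estimation for inhomogeneous spatial point processes. *J.R. Statist. Soc. Ser. B* **71**, 685-702.

WOLPERT, R.L. and ICKSTADT, K. (1998). Poisson/gamma random field models for spatial statistics. *Biometrika* **85**, 251-267.
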